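# Pure Differential Privacy for Padded Histograms in the Two-Server Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the two-server histogram protocol of Bell et al. (CCS 2022), one server pads $n$ encrypted reports with copies and dummies, and the other learns how many padded reports share each hidden index. About $n^{2/3}$ extra ciphertexts make this leakage $(\varepsilon,\delta)$-differentially private (DP). We ask how many are needed for $\delta=0$. The padding server must then sometimes discard reports, and we require that it usually keep them all.

For data-independent padding, ideal cryptography, a domain $D$ with $|D|\ge n$, and $1/n\le\varepsilon\le1$, we show that the optimal overhead is $\tilde\Theta(n^{3/4}/\varepsilon^{1/4})$. If the leakage must be private jointly with a published histogram of $\ell_\infty$-error $\alpha$, where $\varepsilon^{-3/2}\log^2|D|\lesssim\alpha\le\sqrt n$, the optimal overhead rises to $\tilde\Theta(n/(\varepsilon^{1/4}\sqrt\alpha))$. In this model, pure DP is therefore polynomially more expensive than approximate DP, and publishing an accurate output raises the cost by a further polynomial factor.

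## 1 INTRODUCTION

Secure computation can become much cheaper when the parties may learn a DP function of the data in addition to the output. The sparse histogram protocol of Bell et al. [3] is a good example. Each of $n$ clients sends an encrypted index to a server P1. This server turns the indices into encrypted pseudorandom tags and forwards them, shuffled, to a second server P2, which groups equal tags. P2 thereby learns the multiset of group sizes, known as the *anonymized histogram*.

P1 has to protect this multiset without seeing it. It can copy a report it cannot read, and it can create dummy groups. Bell et al. show that $O(n^{2/3}\log n)$ extra ciphertexts suffice for constant $\varepsilon$ and inverse polynomial $\delta$ [3, Theorem 13].

**Pure privacy.** Copies and dummies only increase counts, which forces $\delta>0$. But P1 has a third operation: it can discard a report. Can rare discarding remove $\delta$, and at what overhead?

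The central model suggests that this should be cheap. There, for constant $\varepsilon$, anonymized histograms have optimal error $\Theta(\sqrt n)$ under both pure and approximate DP [13, 17]. The answer for a server that cannot see the data is different.

**Our contributions.** We determine the overhead up to factors polylogarithmic in $n$, which $\tilde O$ and $\tilde\Theta$ hide. The model is defined in Section 2.3.

**Theorem 1 (Informal).** *Let $|D|\ge n$ and $1/n\le\varepsilon\le1$. Consider data-independent padding schemes that keep every report with probability at least $1/2$.*

1. *The least overhead for which the leakage to P2 is $\varepsilon$-DP is $\tilde\Theta(n^{3/4}/\varepsilon^{1/4})$.*
2. *Suppose that a histogram with $\ell_\infty$-error $\alpha$ is also published, where $C\varepsilon^{-3/2}\log^2|D|\le\alpha\le\sqrt n$ for an absolute constant $C$. The least overhead for which the leakage and the histogram are jointly $\varepsilon$-DP is $\tilde\Theta\big(n/(\varepsilon^{1/4}\sqrt\alpha)\big)$.*

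Our schemes succeed with probability $1-1/n$. The lower bounds lose no logarithms, and they allow arbitrary correlations among copies, dummies and discards. They also cover smaller $\alpha$. For constant $\varepsilon$ and $|D|=\mathrm{poly}(n)$, publishing with the central error $O(\log n)$ requires overhead $\Omega(n/\sqrt{\log n})$.

Bell et al. ask in general terms for lower bounds on overhead, and for a theory of composition of DP leakage. Theorem 1 bears on both questions. In particular, the leakage and an optimally accurate output can *each* be pure DP at overhead $\tilde O(n^{3/4})$, while making the *pair* pure DP takes nearly linear overhead.

Like work on pure DP in the shuffle model, our results concern ideal leakage. A cryptographic implementation adds its own negligible distinguishing advantage. We make no claim of practical efficiency, and the lower bounds apply only to this architecture.

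**Related work.** Dummy groups for hiding multiplicities appear in [7], and [3] combines them with oblivious duplication. Later two-server protocols address malicious security [4] and heavy hitters [2], under approximate DP. Kerschbaum, Lee and Wu [11] give a near-linear-time pure DP sparse histogram algorithm, with a secure implementation that processes all records in a circuit. Murakami, Sei and Eriguchi [15] study a shuffler that subsamples reports and adds dummies for each domain element.

In the shuffle model, pure DP counting needs $\Omega(\sqrt{\log n})$ bits per user in the worst case [6]. Ghazi, Kumar and Manurangsi [8] achieve it with optimal error and logarithmic expected communication by occasionally suppressing inputs. The gaps from approximate DP in those works are logarithmic, whereas ours are polynomial.

We borrow three ideas. Mixing in a data-independent output to remove $\delta$ is used by Balcer and Vadhan [1] and Lin et al. [12]. Lemma 6 restricts one summand of a smooth sum to a grid, in the spirit of Peikert's convolution theorem [16]. The lower bound ends with a packing argument, as in [9].

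## 2 BACKGROUND & MODEL

### 2.1 Privacy

A dataset is $X=(a_1,\dots,a_n)\in D^n$, and $h_X(a)$ is the number of clients holding $a$. The clients holding one index form a *class*. Throughout, $|D|\ge n$ and $n$ is sufficiently large.

Two datasets are neighbors if they differ in one entry. Distributions $P,P'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\sum_v[P(v)-e^\varepsilon P'(v)]_+\le\delta$, and likewise with $P,P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on neighbors are $(\varepsilon,\delta)$-indistinguishable. It is $\varepsilon$-DP, or *pure* DP, if $\delta=0$ [5]. In that case, changing $M$ entries changes any probability by a factor of at most $e^{\varepsilon M}$.

The distribution $\mathrm{DLap}(\lambda)$ has mass proportional to $e^{-|z|/\lambda}$ on $\mathbb Z$. Adding independent $\mathrm{DLap}(2/\varepsilon)$ noise to every count is $\varepsilon$-DP.

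### 2.2 Tail Bounds

We use the inequalities of Hoeffding and Bernstein, which also hold for sampling without replacement [10], and three further facts.

**(T1)** A sum of independent variables in $[0,M]$, with total mean at most $t/6$, reaches $t$ with probability at most $2^{-t/M}$. This is a standard Chernoff bound.

**(T2)** Let $f$ be a function of a uniform permutation of $[n]$ that changes by at most $2$ under any transposition. Then $\Pr[f\le\mathbb Ef-t]\le e^{-t^2/(8n)}$. This is Azuma's inequality for permutations, as in Maurey [14].

**(T3)** Place $n$ clients in $n$ positions uniformly at random. Fix a set $W$ of clients, and $M$ disjoint sets of at most $s$ positions each. If $s|W|/n\le\theta\le1$, then the probability that at least $\gamma M$ of the sets meet $W$ is at most $2^M\theta^{\gamma M}$. Indeed, a union bound over one position per set shows that any $j$ given sets all meet $W$ with probability at most $\theta^j$.

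### 2.3 Setting & Threat Model

The servers are semi-honest and do not collude. We treat encryption, rerandomization and the pseudorandom tags as ideal.

**Definition 2 (Padding scheme).** P1 draws a *plan* $(m,Z,S)$ independently of $X$, where:

- $m_i\in\{0,1,2,\dots\}$ is the number of times report $i$ is sent;
- $Z$ is a multiset of positive integers, with sum $\|Z\|$, listing the sizes of the dummy groups;
- $S\subseteq[n]$ is a set of reports handed to a separate secure computation that leaks nothing.

The *leakage* $V$ is the multiset consisting of $Z$ and the nonzero sums $\sum_{i:a_i=a}m_i$ for $a\in D$. We write $V_y$ for its number of groups of size $y$. The *output* $O\in\mathbb R^D$ is any randomized function of the plan and of the entries $a_i$ with $m_i\ge1$ or $i\in S$.

The scheme is $\varepsilon$-DP if $(V,O)$ is. It has *overhead* $K$ if every plan satisfies $\sum_im_i+\|Z\|\le n+K$ and $|S|\le K$.

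**Definition 3 (Correctness).** A plan is *lossless* if all $m_i\ge1$. A scheme is $(\alpha,\beta)$-*correct* if, for every $X$, with probability at least $1-\beta$ the plan is lossless and $\|O-h_X\|_\infty\le\alpha$.

As in [3], copies and dummies carry the value zero. A lossless plan therefore leaves the servers with encryptions of the exact counts, whatever they choose to publish. Publishing nothing is the case $\alpha=n$, $O=0$.

The padding of [3] has $S=\emptyset$. Allowing $S$ strengthens our lower bounds, and we use it in the second upper bound. The model does not reveal the output noise to P2, so our upper bounds assume that this noise is drawn inside the secure computation.

## 3 TARGET FUNCTIONALITY & BASELINES

Our target is a correct $\varepsilon$-DP scheme with small overhead. Some probability of loss is unavoidable.

**Proposition 4.** *No scheme that is always lossless is $\varepsilon$-DP, for any finite $\varepsilon$.*

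*Proof.* Let $j$ be the least number of dummy groups that occurs with positive probability. If all clients hold the same index, then $V$ has $j+1$ groups with positive probability. On a neighboring dataset it always has at least $j+2$. □

**Approximate DP.** For $\log(1/\delta)/\varepsilon=o(n^{1/3})$ and constant $\varepsilon$, the padding of [3] adds $O(n^{2/3}\log(1/\delta))$ ciphertexts in expectation. Conditioning on at most twice this number gives a worst-case bound and at most doubles $\delta$. The plan is always lossless, so an independently noised histogram can be published by basic composition.

**Generic purification.** Mixing with the uniform distribution over all views, as in [1], needs $\delta$ to be smaller than the inverse of their number. There are $e^{\Omega(\sqrt n)}$ views. The parameters of [3, Theorem 13] then give $\Omega(n^{3/2})$ dummies.

**Generic secure computation.** Taking $S=[n]$ and running a central algorithm gives overhead $n$.

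## 4 TECHNICAL OVERVIEW

This section gives intuition only. Write the overhead as $n/T$. A class much smaller than $T$ usually receives no copies, so dummies must hide it. Reducing its probability of exposure to $e^{-L}$ takes about $L/\varepsilon$ dummy groups of each size up to $T$. The total cost is
$$n/T+T^2L/\varepsilon. \tag{1}$$

To cover the remaining exposure, P1 occasionally discards all reports and sends a *decoy* made only of dummies. The decoy must guess everything else the adversary sees with probability about $e^{-L}$.

**Making the view easy to guess.** We copy reports in bursts of all dyadic lengths. A class of size $x$ is then blurred over a width of about $x/T$, so only $\tilde O(T)$ sizes can be told apart. A decoy can guess the number of classes of each kind with probability $e^{-\tilde O(T)}$. Setting $L\approx T$ in (1) gives $n^{3/4}/\varepsilon^{1/4}$.

**Guessing the output.** A sample of $n/T$ reports estimates every count below roughly $\alpha^2/T$ to within $\alpha$. The decoy has to guess only the remaining $nT/\alpha^2$ counts. Setting $L\approx nT/\alpha^2$ in (1) gives $n/(\varepsilon^{1/4}\sqrt\alpha)$.

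**Why guessing is necessary.** P1 might hope to discard only some reports and let the rest produce a plausible view. We rule this out with a dataset containing many classes of one size. Its usual view is very unlikely unless the plan alters only $O(n/T)$ reports or keeps only $O(n/T)$ reports. Plans of the first kind cannot hide small classes, and plans of the second kind must guess.

## 5 OUR PROTOCOLS

### 5.1 Multi-Scale Padding

**Notation.** We identify a distribution on sizes with the distribution of a multiset containing one group of that size. Size $0$ means no group. The product of two measures on multisets is their convolution under union. Inequalities between measures are pointwise, so multiplying by a nonnegative measure preserves them.

**Parameters.** Let $\varepsilon\le1/20$ and $T,L\ge1$ satisfy $T^2L/\varepsilon\le n^2$. Set
$$\kappa=\lceil3\log_2n\rceil,\quad \ell=6\kappa,\quad \rho=\frac1{\ell\kappa T},\quad R=\frac{15\ell}{\rho},\quad Y=n^5,$$
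$$x_0=\Big\lfloor\frac{\ell^2}{4\rho\varepsilon}\Big\rfloor,\qquad x_1=\frac{L}{c_1\rho\varepsilon},$$
where $c_1$ is the constant of Lemma 7. Let $U$ be uniform on $\{0,\dots,Y-1\}$. Every group size in this construction is less than $Y$.

For $0\le k\le\kappa$, let $A_k$ be the distribution of a sum of $\ell$ independent uniform elements of $\{0,\dots,2^k-1\}$. A *burst of scale* $k$ is the sum of two independent samples of $A_k$. A burst of scale $0$ equals zero.

Let $d_k=\max\{1,2^{k-1}\}$. A *template* is a pair $b=(k,g)$ with $g\in d_k\mathbb Z$ and $0\le g\le R2^k$. Its size distribution is $\phi_b=g+A_k$. It is *low* if $2^k\le\ell^2/\varepsilon$, and *high* otherwise. The set $\mathcal B$ of templates has size $\tilde O(T)$.

A *source* draws a count $j\ge0$ and creates $j$ dummy groups with independent sizes from a distribution $\phi$. We use two kinds:

- $\mathsf{Lap}(\phi,\gamma)$, where $j$ has mass proportional to $e^{-\gamma|j-\lceil L/\gamma\rceil|}$;
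- $\mathsf{Geo}(\phi,\theta)$, where $j$ has mass $(1-\theta)\theta^j$.

> **Figure 1: Algorithm Pad.**
>
> 1. Independently for each report $i$, choose scale $k\in[\kappa]$ with probability $\rho2^{-k}$, and scale $0$ otherwise. Let $m_i$ be $1$ plus a burst of that scale.
> 2. Let $Z$ be the union of the following independent sources:
>    - (a) $\mathsf{Lap}(\phi_b,\min\{1,\varepsilon2^k\})$ for each low template $b=(k,g)$.
>    - (b) $\mathsf{Geo}(\phi_b,1/(\varepsilon2^k))$ for each high template $b=(k,g)$.
>    - (c) $\mathsf{Geo}(U,1/Y)$.
>    - (d) $\mathsf{Lap}(\psi_t,c_1\rho\varepsilon t/2)$ for each power of two $t\in(x_0/2,x_1]$. Here $\psi_t$ is the point mass at $8t+w_t$, and $w_t$ is a mode of the sum of $2\ell-1$ independent uniform elements of $\{0,\dots,8t-1\}$.

Let $G_X$ be the distribution of the leakage under Pad. The next theorem says that all of its privacy failures are covered by a single data-independent distribution.

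**Theorem 5.** *Pad is lossless and adds $\tilde O(n/T+T^2L/\varepsilon)$ ciphertexts in expectation. There is a distribution $Q$ on multisets such that, for all neighbors $X,X'$,*
$$G_X\le e^{O(\varepsilon)}G_{X'}+e^{-L+\tilde O(T)}Q.$$

Let $\tau_x$ be the distribution of $m_1+\dots+m_x$, and let $N$ be the distribution of $Z$. Then $G_X=N\prod_a\tau_{h_X(a)}$. Also,
$$\mathbb E[m_i-1]\le\rho\ell\kappa=1/T,$$
so $\mathbb E[m_i]\le2$. We need two properties of $\tau_x$, which are proved in Appendix A.

**Lemma 6 (Templates).** *There are probability vectors $p_0,\dots,p_n$ on $\mathcal B$ such that:*

1. $\big|\tau_x-\sum_bp_x(b)\phi_b\big|\le n^{-8}U$;
2. $\sum_{b=(k,g)}2^k|p_x(b)-p_{x+1}(b)|\le5$ *for $x<n$;*
3. *if $x\le x_0$, at least half of the mass of $p_x$ is on low templates.*

**Lemma 7 (Smoothness).** *There is an absolute constant $c_1>0$ such that, if $x,x'\in[x_0,n]$ and $|x-x'|=1$, then*
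$$\tau_x\le e^{O(\varepsilon)}\tau_{x'}+e^{-c_1\rho\varepsilon\min\{x,x'\}}\,U.$$

We next record the effect of the sources. Let $N_{-j}$ be the distribution of $Z$ with the $j$th Laplace source omitted, and put $E=e^{-L}\sum_jN_{-j}$. A source with count distribution $\mu$ has distribution $\sum_i\mu(i)\phi^i$, and multiplying by $\phi$ shifts its count by one. In a Laplace source, consecutive masses differ by a factor $e^{\pm\gamma}$, and $\mu(0)\le e^{-L}$. Hence
$$\phi N\le e^\gamma N\quad\text{and}\quad N\le e^\gamma\phi N+E\qquad\text{for each source }\mathsf{Lap}(\phi,\gamma), \tag{2}$$
$$\phi N\le N/\theta\qquad\text{for each source }\mathsf{Geo}(\phi,\theta). \tag{3}$$
In particular, $UN\le YN$.

**Lemma 8 (The changed class).** *If $0\le x,x'\le n$ and $|x-x'|=1$, then*
$$N\tau_x\le e^{O(\varepsilon)}N\tau_{x'}+79E+e^{-L}UN.$$

*Proof.* Let $\underline x=\min\{x,x'\}$.

*Small classes: $\underline x<x_0$.* By (2) and (3), every template $b=(k,g)$ satisfies $|\phi_bN-N|\le2\varepsilon2^kN+E$. The entries of $p_x-p_{x'}$ sum to zero, so Lemma 6(2) gives
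$$\sum_b(p_x-p_{x'})(b)\,\phi_bN=\sum_b(p_x-p_{x'})(b)\,(\phi_bN-N)\le10\varepsilon N+2E.$$
Each use of Lemma 6(1) costs $n^{-8}UN\le n^{-3}N\le\varepsilon N/100$. Thus
$$N\tau_x-N\tau_{x'}\le11\varepsilon N+2E.$$
Low templates satisfy $\phi_bN\ge N/e-E$. Lemma 6(1) and (3) therefore give $N\tau_{x'}\ge N/7-E$. Combining the two bounds, we get $N\tau_x\le(1+77\varepsilon)N\tau_{x'}+79E$.

*Medium classes: $x_0\le\underline x\le x_1$.* Take the power of two $t$ with $t\le\underline x<2t$, and let $H=8t$. Since $x_1=\tilde O(n^2)$, we have $H\le2^\kappa$. A class of size $x'$ has padded size $H+w_t$ if all of the following happen:

- Its first report chooses scale $\log_2H$. This has probability $\rho/H$.
- The first $2\ell-1$ summands of that burst add up to $w_t$. This has probability at least $1/(2\ell H)$.
- The sum $1+m_2+\dots+m_{x'}$ is at most $4x'\le H$. This has probability at least $1/2$, by Markov's inequality.
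- The last summand of the burst equals $H$ minus that sum. This has probability $1/H$.

The product is at least $n^{-12}$, so $\psi_t\le n^{12}\tau_{x'}$. Let $\gamma=c_1\rho\varepsilon t/2$, which is $\Omega(\log^2n)$. By (2) and (3),
$$e^{-2\gamma}UN\le e^{-2\gamma}Y\big(e^\gamma n^{12}N\tau_{x'}+E\big)\le\varepsilon N\tau_{x'}+E.$$
Multiplying Lemma 7 by $N$ and applying this bound proves the claim.

*Large classes: $\underline x\ge\max\{x_0,x_1\}$.* The last term in Lemma 7 is at most $e^{-L}U$. □

**Lemma 9 (The other classes).** *Let $F$ be the distribution of the union of independent sources $\mathsf{Geo}(\phi,1-1/n)$, one for each template distribution $\phi$ and one for $\phi=U$. For any $j\le n$ class sizes $s_1,\dots,s_j\le n$,*
$$\tau_{s_1}\cdots\tau_{s_j}\le4n^{|\mathcal B|+1}F.$$

*Proof.* As in (3), $\phi F\le(1-1/n)^{-1}F$ for each of these $\phi$. Lemma 6(1) then gives $\tau_sF\le(1+n^{-8})(1-1/n)^{-1}F$. Iterating, we get $\tau_{s_1}\cdots\tau_{s_j}F\le4F$. Finally, $F$ gives mass at least $n^{-|\mathcal B|-1}$ to the empty multiset. □

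*Proof of Theorem 5.* Let $Q$ be $F\cdot(UN+\sum_jN_{-j})$ divided by its total mass, which is $\tilde O(T)$. Suppose one client is added or removed. Multiply Lemma 8 by the distributions of the unchanged classes, and apply Lemma 9 in the error terms. This gives the stated inequality. A substitution consists of two such steps.

The expected number of copies is at most $n/T$. A template of scale $k$ creates $\tilde O(L/(\varepsilon2^k))$ groups in expectation, each of size $\tilde O(T2^k)$. There are $\tilde O(T)$ templates, so sources (a) and (b) cost $\tilde O(T^2L/\varepsilon)$. Source (c) costs $O(1)$. Each of the $O(\log n)$ sources in (d) creates $O(L/(\rho\varepsilon t))$ groups in expectation, each of size $O(\ell t)$, and so costs $\tilde O(TL/\varepsilon)$. □

### 5.2 Removing $\delta$

Now let $\varepsilon\le1$ be the overall privacy parameter, and let $\varepsilon'=\varepsilon/C'$ for a large constant $C'$. The full scheme is given in Figure 2.

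> **Figure 2: The pure DP scheme.**
>
> *Parameters:* $T$, $L$, $K$, a threshold $B$, and $\beta=e^{-T}/(8n)$.
>
> 1. With probability $1-\beta$, run Pad with parameters $\varepsilon',T,L$. Otherwise use a *decoy*: set all $m_i=0$ and draw $Z\sim Q$. Repeat this whole step until $\sum_im_i+\|Z\|\le n+K$.
> 2. If nothing is to be published, set $S=\emptyset$ and $O=0$, and stop.
> 3. Let $S$ be a uniform set of $\lceil n/T\rceil$ clients. Add independent $\mathrm{DLap}(2/\varepsilon')$ noise to each count of their histogram, and scale by $n/|S|$. Call the result $O_1$.
> 4. Let $\mathcal A$ list the indices with $O_1(a)\ge B$, truncated to the first $\lfloor2n/B\rfloor$.
> 5. For $a\in\mathcal A$, let $O_2(a)$ be $\max\{h_X(a),\lfloor B/2\rfloor\}+\mathrm{DLap}(2/\varepsilon')$, clipped to $[0,n]$. If a decoy was used, instead draw $O_2$ uniformly from $\{0,\dots,n\}^{\mathcal A}$.
> 6. Output $O_2$ on $\mathcal A$ and $O_1$ elsewhere.

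**Theorem 10.** *Let $1/n\le\varepsilon\le1$, and let $C$ be a sufficiently large absolute constant.*

1. *There is an $\varepsilon$-DP scheme that publishes nothing, is lossless with probability at least $1-1/n$, and has overhead $\tilde O(n^{3/4}/\varepsilon^{1/4})$.*
2. *If $C\varepsilon^{-3/2}\log^2|D|\le\alpha\le\sqrt n$, there is an $\varepsilon$-DP, $(\alpha,1/n)$-correct scheme with overhead $\tilde O(n/(\varepsilon^{1/4}\sqrt\alpha))$.*

*In both schemes the output is also $\varepsilon$-DP for every fixed plan, which protects the clients against P1.*

*Proof.* For part 1, take $T=\lceil(\varepsilon n)^{1/4}\rceil$ and $\Lambda=0$. For part 2, take
$$T=\lceil\varepsilon^{1/4}\sqrt\alpha\rceil,\qquad B=\frac{\alpha^2}{8C_2^2T\log n},\qquad\Lambda=\frac{2n}B\ln(n+1),$$
where $C_2$ is the constant in (4) below. Given $O_1$, the vector $O_2$ has at most $e^\Lambda$ possible values. Choose $L=\Lambda+\tilde O(T)$ so that the last term of Theorem 5 is at most $\varepsilon'\beta e^{-\Lambda}Q$.

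*Overhead.* In both parts $T^2L/\varepsilon'=\tilde O(n/T)$. So Theorem 5 applies, and Pad adds $\tilde O(n/T)$ ciphertexts in expectation. Let $K$ be the larger of twice this expectation and $\lceil n/T\rceil$. Each attempt in Step 1 is accepted with probability at least $1/4$. The final plan is therefore a decoy with probability at most $4\beta\le1/(2n)$.

*Privacy.* First ignore the repetition in Step 1. Let $P_X$ denote the distribution of $(O_1,O_2)$ without a decoy. Both $P_X(o_1)$ and $P_X(o_2\mid o_1)$ are $\varepsilon'$-DP. The probability of $(v,o_1,o_2)$ is
$$P_X(o_1)\Big[(1-\beta)\,G_X(v)\,P_X(o_2\mid o_1)+\beta\,Q(v)\,(n+1)^{-|\mathcal A|}\Big].$$
In part 1, read $P_X=1$ and $\mathcal A=\emptyset$. By Theorem 5, the first term in brackets is at most $e^{O(\varepsilon')}$ times its value for a neighbor $X'$, plus $\varepsilon'$ times the second term. The second term is the same for $X$ and $X'$. Hence the triple is $O(\varepsilon')$-DP, and so $\varepsilon$-DP for large $C'$.

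The repetition conditions on an event that is determined by $V$ and whose probability does not depend on $X$. This preserves pure DP. For a fixed plan, the output is $2\varepsilon'$-DP by composition.

*Accuracy in part 2.* Apply Bernstein's inequality to the at most $n$ indices that occur, and the Laplace tail bound to all indices. With probability at least $1-1/(4n)$, every $a\in D$ satisfies
$$|O_1(a)-h_X(a)|\le C_2\Big(\sqrt{h_X(a)\,T\log n}+\frac{T\log|D|}\varepsilon\Big). \tag{4}$$
The assumption on $\alpha$ gives $T\log|D|/\varepsilon\le2\alpha/\sqrt C$. For large $C$, it follows that $B\ge2\alpha$ and that the right side of (4) is at most $\alpha\max\{1,h_X(a)/(2B)\}$.

Consequently, every index with $O_1(a)\ge B$ has count at least $B/2$, so the truncation in Step 4 and the maximum in Step 5 have no effect. Every index with count at least $2B$ is listed, so unlisted indices have error at most $\alpha$. Listed indices have error $O(\log n/\varepsilon)\le\alpha$, except with probability $1/(4n)$. □

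**Size of the side computation.** Step 5 needs only the encrypted totals of groups whose padded size exceeds $B/2$. There are at most $2(n+K)/B=\tilde O(K)$ such groups. Steps 3–6 thus involve only $\tilde O(K)$ encrypted records. To avoid enumerating $D$, Step 3 may use a sparse pure DP mechanism with the same error [1, 11].

## 6 LOWER BOUND

**Theorem 11.** *Let $0<\varepsilon\le1$, $\alpha>0$ and $\bar\alpha=\min\{\alpha,\sqrt n\}$. Every $\varepsilon$-DP, $(\alpha,1/2)$-correct padding scheme has overhead*
$$\Omega\Big(\min\Big\{n,\ \frac n{\varepsilon^{1/4}\sqrt{\bar\alpha}}\Big\}\Big).$$

Together with Theorem 10, this proves Theorem 1.

### 6.1 The Hard Instance

Fix a small absolute constant $\eta$, and then a constant $c$ that is small in terms of $\eta$. Increasing $\alpha$ or $\varepsilon$ only weakens the requirements, so we may assume $\varepsilon^{1/4}\sqrt{\bar\alpha}\ge1/c$. This loses a factor of at most $1/c$ in the bound.

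Put $T=\varepsilon^{1/4}\sqrt{\bar\alpha}/c$, and suppose that a scheme has overhead $K=n/T$. We will derive a contradiction. Note that $c^{-2}\le T\le\min\{\bar\alpha,n^{1/4}/c\}$. Define
$$y=\Big\lfloor\frac T{1000}\Big\rfloor,\quad q=\Big\lfloor\frac n{8y}\Big\rfloor,\quad r=\lfloor\eta T\rfloor,\quad M=\Big\lceil\frac{20K}{r^2}\Big\rceil,\quad\Lambda=\Big\lfloor\frac{\eta nT}{\bar\alpha^2}\Big\rfloor.$$
By the choice of constants, $r$ is as large as we wish, and
$$y>4r,\qquad q\ge100K,\qquad2\le M\le\frac{21K}{r^2}\le\frac K{2T},\qquad r\le\Lambda\le\eta K.$$
Since $T^4=\varepsilon\bar\alpha^2/c^4$, we also have
$$\varepsilon M\le\frac{84\,\varepsilon n}{\eta^2T^3}\le\frac{168\,c^4}{\eta^3}\Lambda\le\frac\Lambda{40}. \tag{5}$$

A lossless plan has at most $K/r$ dummy groups larger than $r$. By averaging, we can fix $x\in\{r+1,\dots,2r\}$ such that the number $Z_x$ of dummy groups of size $x$ satisfies
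$$\mathbb E\big[Z_x\cdot\mathbf 1[\text{the plan is lossless}]\big]\le K/r^2\le M/20. \tag{6}$$

Draw a uniform secret $u\in\{0,1\}^\Lambda$, and place the clients in $n$ positions uniformly at random. The dataset $X$ has four parts.

- **Reference classes.** There are $q$ pairs of classes, each class of size $y$.
- **Probe classes.** There are $M$ classes of size $x+1$.
- **Secret classes.** These encode $u$ as described below.
- **Filler.** All remaining clients form one class.

*Encoding when $\alpha\ge\sqrt n$.* Here $\Lambda=r$. For each $j\in[r]$, reserve $M$ blocks of $z_j=2r+1+j$ positions. If $u_j=1$, each of these blocks is a class. Otherwise they all join the filler.

*Encoding when $\alpha<\sqrt n$.* Let $w=\lfloor n/(8\Lambda)\rfloor$ and $\zeta=2\alpha/w$. Then
$$\max\Big\{\frac{\alpha^2}{16\eta T},\frac n{16\Lambda}\Big\}\le w\le\frac{\alpha^2}{4\eta T}, \tag{7}$$
so $w>4r$ and $\zeta\le32\eta$. For each $j\in[\Lambda]$, reserve $2w$ positions. The first $w$ hold index $j$. Each of the others tosses an independent coin. It holds $j$ with probability $\frac12+(2u_j-1)\zeta$, and joins the filler otherwise.

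Each of the first three parts uses at most $n/4$ positions. Every class is larger than $x$. The number of non-reference classes is at most $1+M+\max\{Mr,\Lambda\}\le K$.

Obtain $X'$ from $X$ by moving one client of each probe class to the filler. Let $\mathcal E_u$ be the event that $(V,O)$ satisfies all three of the following conditions.

- **(a)** At most $2K$ groups have a size other than $y$.
- **(b)** $V_x\le M/2$.
- **(c)** If $\alpha\ge\sqrt n$, then $\sum_j|V_{z_j}-Mu_j|\le Mr/10$. If $\alpha<\sqrt n$, then $\mathbf 1[O(j)>3w/2]\ne u_j$ for at most $\Lambda/4$ values of $j$.

### 6.2 The Contradiction

The probabilities below include the random choice of the instance. Both lemmas are proved in Appendix B.

**Lemma 12.** *On $X$, the event $\mathcal E_u$ has probability at least $1/4$.*

**Lemma 13.** *On $X'$, for every fixed plan, $\mathcal E_u$ has probability at most $\max\{e^{-2M},2e^{-\Lambda/20}\}$.*

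*Proof of Theorem 11.* The datasets $X$ and $X'$ differ in $M$ entries. Apply pure DP to each fixed instance and average. By Lemma 12, $\mathcal E_u$ has probability at least $e^{-\varepsilon M}/4$ on $X'$. This exceeds $e^{-2M}$, since $\varepsilon\le1$ and $M\ge2$. It also exceeds $2e^{-\Lambda/20}$, by (5) and because $\Lambda\ge r$ is large. The plan is independent of the instance, so this contradicts Lemma 13. □

## 7 CONCLUSIONS AND OPEN QUESTIONS

A server that cannot read its reports can make their multiplicities pure DP with sublinear overhead. For constant $\varepsilon$ the optimal exponent is $3/4$, and it rises toward $1$ as the published histogram becomes more accurate.

We leave open the polylogarithmic gap between the bounds, and a matching upper bound for errors between $\log|D|/\varepsilon$ and $\varepsilon^{-3/2}\log^2|D|$. Our lower bound assumes a single padded batch that is lossless at least half the time. It would be interesting to know what interaction can save, and what routine subsampling can save when exact encrypted counts are not required.

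## A MISSING PROOFS FROM SECTION 5

### A.1 Proof of Lemma 6

**One burst.** Fix $k$. Let $a$ be the mass function of $A_k$, and let $d=d_k$. For an integer $s\ge0$, define
$$p_{k,s}(g)=d\,a(g-s),\qquad g\in d\mathbb Z.$$
Since $d$ divides $2^k$, any nonempty sum of the uniform summands is uniform modulo $d$. So $p_{k,s}$ is a probability vector, supported in $[s,s+\ell2^k]$.

If $a'$ is the mass function of $\ell-1$ summands, then $a(j)-a(j-1)=2^{-k}(a'(j)-a'(j-2^k))$. Summing over a residue class modulo $d$ gives
$$\|p_{k,s}-p_{k,s+1}\|_1\le2^{1-k}. \tag{8}$$

Expanding the indicator of $d\mathbb Z$ in characters, we have for every integer $z$
$$\sum_{g\in d\mathbb Z}p_{k,s}(g)\,a(z-g)=\sum_{t=0}^{d-1}\ \sum_{g\in\mathbb Z}e^{2\pi itg/d}\,a(g-s)\,a(z-g).$$
The term $t=0$ is the probability that $s$ plus a burst of scale $k$ equals $z$. By Fourier inversion, each other term has absolute value at most $\sup_\omega|\hat a(\omega+2\pi t/d)\,\hat a(\omega)|$.

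One of these two arguments is at distance at least $\pi/d$ from $2\pi\mathbb Z$. At such a point $\omega'$, the transform of one uniform summand has modulus at most $1/(2^k|\sin(\omega'/2)|)\le d/2^k=1/2$. Each term with $t\ne0$ is thus at most $2^{-\ell}$. The mixture $\sum_gp_{k,s}(g)\,(g+A_k)$ therefore differs from the distribution of $s$ plus a burst by at most $2^{\kappa-\ell}$ at every point.

**Part 1.** For a class of size $x\ge1$, let $k$ be the largest scale among its reports. Let $s$ be its padded size minus the burst of the first report with that scale. Given $(k,s)$, the padded size is $s$ plus an independent burst of scale $k$. For $x=0$, set $(k,s)=(0,0)$.

Draw $g\sim p_{k,s}$, and replace $(k,g)$ by $(0,0)$ if it is not a template. Let $p_x$ be the resulting distribution.

A replacement at scale $k$ requires $s>14\ell2^k/\rho$. We claim that, for each $k$, it has probability at most $2^{-\ell}$.

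- Suppose $x>2\ell2^k/\rho$. Then $k<\kappa$, and the probability that no report chooses scale $k+1$ is at most $e^{-\ell}$.
- Suppose $x\le2\ell2^k/\rho$. Then the bursts of scale at most $k$ must sum to more than $12\ell2^k/\rho$. Each is at most $2\ell2^k$, and their total mean is at most $x$. By (T1), the probability is at most $2^{-6/\rho}\le2^{-\ell}$.

The total pointwise error is at most $2^{\kappa-\ell}+(\kappa+1)2^{-\ell}\le2n^{-15}$. Both distributions are supported in $[0,Y)$, so the error is at most $n^{-8}U$.

**Part 2.** Couple the two classes by appending one report, with scale $k'$ and multiplicity $m$. We bound the weighted distance given these choices and then average.

If $k'\le k$, then $(k,s)$ becomes $(k,s+m)$. By (8), the weighted distance is at most $2m$, whose expectation is at most $4$. If $k'>k$, the weighted distance is at most $2^{k'+1}$. This case contributes at most $\sum_{k'=1}^\kappa\rho2^{-k'}2^{k'+1}=2\rho\kappa\le1$. Replacing pairs by $(0,0)$, which has the smallest weight, cannot increase the distance.

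**Part 3.** The probability that some report chooses a scale with $2^k>\ell^2/\varepsilon$ is at most $2x_0\rho\varepsilon/\ell^2\le1/2$. □

### A.2 Proof of Lemma 7

We compare $\tau_x$ and $\tau_{x+1}$ in both directions, for $x\ge x_0$.

**Shifting by one.** Choose the scale whose range $H=2^k$ lies in $[100/\varepsilon,200/\varepsilon)$. Let $f$ be the mass function of a sum of $J\ge\ell$ independent uniform elements of $\{0,\dots,H-1\}$. It is symmetric, and it is log-concave because convolution preserves log-concavity.

Let $z^*$ maximize $f(z)e^{\varepsilon z}$. By log-concavity, $f(z)\le e^\varepsilon f(z+1)$ for all $z<z^*$. A quarter of the values of each summand are at least $3H/4$, so
$$e^{\varepsilon z^*}\ge\frac1{JH}\sum_zf(z)e^{\varepsilon z}\ge\frac1{JH}\Big(\frac{e^{3\varepsilon H/4}}4\Big)^J.$$
Since $JH\le4^J$, this gives $z^*\ge\frac34JH-J\ln(16)/\varepsilon\ge0.7JH$. By Hoeffding's inequality, $f$ has mass at most $e^{-0.08J}$ on $[z^*,\infty)$. Using symmetry for the other direction, we conclude that $f$ and its shift by one are $(\varepsilon,e^{-0.08J})$-indistinguishable.

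By a Chernoff bound, at least $\rho\varepsilon x/400$ of the $x$ reports choose this scale, except with probability $e^{-\Omega(\rho\varepsilon x)}$. Condition on the scales and on all bursts of other scales. It follows that $\tau_x$ and its shift by one are $(\varepsilon,\delta_1)$-indistinguishable, with $\delta_1=e^{-\Omega(\rho\varepsilon x)}$. Iterating, a shift by $m\le1/\varepsilon$ is $(\varepsilon m,e\delta_1/\varepsilon)$-indistinguishable from $\tau_x$.

**Adding a report.** Let $\sigma$ be the part of $\tau_{x+1}$ on which $m_{x+1}\le1/\varepsilon$. For every $m\ge0$,
$$1-\varepsilon m\le e^{-\varepsilon m}\mathbf 1[m\le1/\varepsilon]\qquad\text{and}\qquad e^{\varepsilon m}\mathbf 1[m\le1/\varepsilon]\le1+2\varepsilon m.$$
Since $\mathbb E[m_{x+1}]\le2$, averaging gives
$$(1-2\varepsilon)\tau_x\le\sigma\le(1+4\varepsilon)\tau_x,$$
up to error measures of mass $O(\delta_1/\varepsilon)$.

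Let $\xi$ be the fraction of $m_1,\dots,m_{x+1}$ that exceed $1/\varepsilon$. By exchangeability,
$$\tau_{x+1}(z)-\sigma(z)=\mathbb E\big[\xi\cdot\mathbf 1[m_1+\dots+m_{x+1}=z]\big].$$
Markov's inequality gives $\mathbb E\xi\le2\varepsilon$. By (T1), $\xi\le12\varepsilon$ except with probability $2^{-12\varepsilon x}$. Thus
$$(1-12\varepsilon)\tau_{x+1}\le\sigma\le\tau_{x+1},$$
up to an error measure of that mass.

Each of $\tau_x,\tau_{x+1}$ is therefore at most $e^{O(\varepsilon)}$ times the other, plus a measure on $[0,Y)$ of mass $\delta_2=O(\varepsilon^{-1})e^{-\Omega(\rho\varepsilon x)}$. Such a measure is at most $Y\delta_2U$. Since $\rho\varepsilon x=\Omega(\log^2n)$, the factor $Y/\varepsilon\le n^7$ is absorbed into the exponent. □

## B MISSING PROOFS FROM SECTION 6

### B.1 Proof of Lemma 12

With probability at least $1/2$, the plan is lossless and the output has error at most $\alpha$. We bound the probability that this happens and one of the three conditions fails.

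*Condition (a).* In a lossless plan, the number of copied reports plus the number of dummy groups is at most $K$. There are at most $K$ non-reference classes. So (a) holds.

*Condition (b).* Every real group is larger than $x$, so $V_x=Z_x$. By (6), failure has probability at most $1/10$.

*Condition (c), $\alpha\ge\sqrt n$.* Dummies contribute at most $K/(2r)\le Mr/40$ to the sum. The reference and filler groups are too large to contribute. There are at most $2Mr$ probe and secret classes, each of size at most $4r$. Each contains a copied report with probability at most $4rK/n\le4\eta$, and in that case changes the sum by at most $2$. By Markov's inequality, failure has probability $O(\eta)\le1/10$.

*Condition (c), $\alpha<\sqrt n$.* The mean of $h_X(j)$ is $3w/2+2\alpha(2u_j-1)$. An accurate output misclassifies $u_j$ only if $h_X(j)$ is at least $\alpha$ from this mean. By Chebyshev's inequality and (7), this has probability at most $w/(4\alpha^2)\le1/(16\eta T)$. By Markov's inequality, failure has probability at most $1/(4\eta T)\le1/10$.

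Hence $\Pr[\mathcal E_u]\ge1/2-2/10>1/4$. □

### B.2 Proof of Lemma 13

Let $C_0=10^4$ and $\theta=4C_0\eta$. Every plan falls into one of three cases.

**Case 1: at most $C_0K$ clients have $m_i\ne1$.** On $X'$, a probe class that avoids these clients produces a group of size $x$. So (b) requires at least $M/2$ probe classes to meet them. By (T3), this has probability at most $2^M\theta^{M/2}\le e^{-2M}$.

**Case 2: at most $C_0K$ clients have $m_i\ne0$.** We show that (c) is unlikely.

Suppose first that $\alpha\ge\sqrt n$. Let $V^0$ be the part of $V$ that comes from dummies, reference classes and probe classes. It is independent of $u$. By (T3), fewer than $Mr/50$ of the $Mr$ reserved blocks contain a client with $m_i\ne0$, except with probability $2^{Mr}\theta^{Mr/50}\le e^{-r}$. Outside this exception, (c) implies
$$\sum_j|V^0_{z_j}-Mu_j|\le\frac{Mr}{10}+\frac{Mr}{50}+1\le\frac{Mr}8,$$
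where the $1$ accounts for the filler. Then $u$ is within Hamming distance $r/4$ of the vector $(\mathbf 1[V^0_{z_j}>M/2])_j$. By Hoeffding's inequality, this has probability at most $e^{-r/8}$. The total is at most $2e^{-\Lambda/20}$.

Now suppose that $\alpha<\sqrt n$. The output depends only on the entries of a fixed set $W$ of at most $2C_0K$ clients, which includes $S$. Fix the placement of the clients. Compare with the experiment in which the coins of the clients in $W$ are fair. There the output is independent of $u$, so (c) has probability at most $e^{-\Lambda/8}$.

The likelihood ratio between the two experiments has second moment at most $(1+4\zeta^2)^{|W|}$ under the fair one. By (7),
$$\zeta^2|W|\le8C_0\cdot\frac{\alpha^2}{wT}\cdot\frac nw\le2048\,C_0\,\eta\Lambda.$$
By Cauchy–Schwarz, (c) has probability at most $\exp(-\Lambda/16+2\zeta^2|W|)\le e^{-\Lambda/20}$.

**Case 3: neither of the above.** Call a pair of reference classes *irregular* if one of its two padded sizes lies outside $\{0,y\}$. We claim that each pair is irregular with probability at least $1/8$.

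Since $C_0K\ge5n/y$, a random set of $y$ clients misses $\{i:m_i\ne0\}$ with probability at most $e^{-5}$. The same holds for $\{i:m_i\ne1\}$. So with probability at least $1-3e^{-5}>1/2$, the union of the pair contains two clients with $m_i\ne0$ and a client with $m_i\ne1$. Condition on such a union. Its division into the two classes is uniform.

If $m$ is constant on the union, its value is at least $2$, and the pair is irregular. Otherwise fix clients $i,i'$ in the union with $m_i\ne m_{i'}$. They lie in different classes with probability at least $1/2$. Exchanging them is an involution on those divisions. It changes both padded sizes and preserves their sum.

Suppose that a division and its image were both regular. Their padded sizes would have to be $(0,y)$ and $(y,0)$. Every client other than $i,i'$ would then have multiplicity zero, and so would one of $i,i'$. This contradicts the presence of two nonzero multiplicities. At least half of the divisions separating $i$ and $i'$ are therefore irregular, which proves the claim.

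The expected number of irregular pairs is at least $q/8\ge12K$. A transposition of clients changes this number by at most $2$. Condition (a) allows at most $2K$ irregular pairs. By (T2), it has probability at most
$$\exp\big(-100K^2/(8n)\big)\le e^{-K/T}\le e^{-2M}.\qquad\square$$
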